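\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of a noncentral limit theorem for spatiotemporal
random fields on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Ruiz-Medina's noncentral limit theorem (NCLT)
for the integrated square of a long--range dependent Gaussian field over a
growing sphere and time interval. The field is stationary and spatially
isotropic. Its restricted covariance operators are diagonal in product bases,
and its rescaled covariance converges pointwise to a square integrable product
of Riesz kernels. The functional has the same law as the double Wiener--It\^o
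integral of its own rescaled covariance, so the theorem reduces to a single
$L^{2}$ limit of kernels. Neither convergence of cumulants nor convergence of
Fredholm determinants is needed, and the technical assumption of the original
theorem on the slowly varying functions is removed.
\end{abstract}

\section{Introduction}

Quadratic functionals of Gaussian processes with strong enough dependence have
non--Gaussian limits, as Rosenblatt \cite{Rosenblatt} discovered. Ruiz-Medina
\cite[Theorem 1]{RM} gives a result of this kind for a spatiotemporal random
field (STRF) observed on the sphere of radius $T^{\gamma}$ during the time
interval $[-T,T]$. Her hypotheses are a diagonal expansion of the covariance
(A0), a pointwise power--law asymptotic (A1), and a bound on cyclic integrals of
every order (A2). The limit is described by the cyclic integrals $c_{m}$,
$m\geq 2$, of a spatiotemporal Riesz kernel.

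Two methods are in common use for such theorems. The first goes back to
\cite{Rosenblatt} and \cite{Taqqu75}. It finds the limit of the trace of every
power of the covariance operator, and then deduces convergence in law. In
\cite{LRT} and \cite{RM} the traces are summed in a Fredholm determinant. This
calls for a bound on all orders at once, and identifies the limit of the
characteristic functions only near the origin, from where it must be extended.
Leonenko, Maini, Nourdin and Pistolato \cite{LMNP} treat Gneiting covariances on
products of convex bodies. They compute the limit of each cumulant with Potter's
bounds, and appeal to moment determinacy in the second Wiener chaos. The second
method (see \cite{DM}, \cite{Taqqu79}, and \cite{ALO} for rates) replaces the
functional by a multiple Wiener--It\^o integral with the same law, and proves
that the integrands converge. The integrands come from a spectral or moving
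average representation of the field, whose asymptotics must then be controlled.

The present note takes the idea of an equal--in--law integral from the second
method, but uses as integrand the rescaled covariance $k_{T}$ itself. Let $I$ be
the double integral with respect to white noise on the product of the unit
sphere and $[-1,1]$, and let $k$ be the Riesz kernel. For the normalized
functional $S_{T}$, the whole argument is
\begin{equation}
S_{T}\overset{D}{=}I(k_{T}),\qquad
E\left[I(k_{T})-I(k)\right]^{2}=2\|k_{T}-k\|^{2}\longrightarrow 0.
\label{plan}
\end{equation}
Thus one limit replaces infinitely many, and convergence in law is immediate.
No moment problem, spectral density or eigenvalue asymptotics are involved, and
A2 is not used.

The identity in law in (\ref{plan}) is a form of the classical fact that the law
of a second chaos variable depends only on the spectrum of its kernel (see
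\cite[Section 2.7.4]{NP}), and we claim no novelty for it. For the limit in
(\ref{plan}) we use Potter's bounds, as in \cite{LMNP}. They apply because A0
forces the covariance to factor into a spatial and a temporal part, which we
prove in a few lines. This step takes the place of the asymptotic trace formula
\cite[(22)]{RM}, which is stated there without proof. Some such step is
necessary, since A1 and A2 alone do not imply the theorem (Example 2 below).

Section \ref{prel} proves the factorization and the identity in law. Section
\ref{nclt} completes the proof of the theorem. The rest is not needed for that
proof: Section \ref{cons} gives some consequences of (\ref{plan}), including a
necessary and sufficient condition for the NCLT under A1 alone, and Section
\ref{final} comments on the scope of the argument.

\section{Preliminaries}
\label{prel}

Fix $d\geq 1$ and $\gamma\geq 0$. Let $Z$ be a measurable, centred Gaussian
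field on $\mathbb{R}^{d+1}\times\mathbb{R}$ with
\[
E[Z(\mathbf{x},t)Z(\mathbf{y},s)]=C(\|\mathbf{x}-\mathbf{y}\|,t-s),
\]
where $C$ is continuous, even in its second argument, and $C(0,0)=1$. In
particular, $|C|\leq 1$. Write $\mathbb{S}_{d}(R)$ for the sphere of radius $R$
about the origin of $\mathbb{R}^{d+1}$, and $\nu$ for its surface measure. Put
\[
\Lambda=\mathbb{S}_{d}(1)\times[-1,1],\qquad d\mu=d\nu\otimes dt.
\]
Norms and inner products of functions on $\Lambda$ or $\Lambda^{2}$ are those of
the real spaces $L^{2}(\mu)$ or $L^{2}(\mu\otimes\mu)$. The letter $M$ denotes
positive constants that do not depend on $T$.

\medskip

\noindent\textbf{Assumption A0}. For each $T\geq 1$ there is an orthonormal
basis $\{\phi_{l}\}$ of $L^{2}([-T,T])$ such that the covariance operator of $Z$
on $L^{2}(\mathbb{S}_{d}(T^{\gamma})\times[-T,T])$ is diagonal in the basis
$\{S_{n,j}\otimes\phi_{l}\}$, where the $S_{n,j}$ are the spherical harmonics.

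\medskip

This is the expansion \cite[(1)]{RM} in operator form. (The plus sign at the
line break of that formula stands for a product, as \cite[(8), (11)]{RM} show.)

\subsection{Factorization of the covariance}

Assumption A0 is a form of the weak separability of Lynch and Chen \cite{LC},
which for general fields is weaker than separability. Here stationarity in time
makes it rigid. The calculation is a continuous relative of those for commuting
Toeplitz matrices (see \cite{GP}).

\begin{lemma}
\label{sep}
Under \textbf{A0}, if $0\leq r\leq 2T_{0}^{\gamma}$ for some $T_{0}\geq 1$, then
\[
C(r,\tau)=C(r,0)\,C(0,\tau),\qquad \tau\geq 0.
\]
\end{lemma}

\begin{proof}
Put $f=C(0,\cdot)$ and $g=C(r,\cdot)$, and let $T\geq T_{0}$. For $l\neq l'$,
the continuous function
\[
(\mathbf{x},\mathbf{y})\mapsto\int_{[-T,T]^{2}}
C(\|\mathbf{x}-\mathbf{y}\|,t-s)\phi_{l}(t)\phi_{l'}(s)\,dt\,ds
\]
on $\mathbb{S}_{d}(T^{\gamma})^{2}$ is orthogonal to every
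$S_{n,j}\otimes S_{n',j'}$, so it vanishes. The distances $0$ and $r$ both occur
on this sphere. Hence the operators on $L^{2}([-T,T])$ with kernels $f(t-s)$ and
$g(t-s)$ are both diagonal in $\{\phi_{l}\}$, and they commute. The kernel of
their commutator is continuous, so it is zero at every point. At the point
$(t,t-\tau)$, where $\tau-T\leq t\leq T$, this reads
\[
\int_{t-T}^{t+T}F(v)\,dv=0,\qquad F(v)=f(v)g(\tau-v)-g(v)f(\tau-v).
\]
Fix $b\geq\max(\tau,2T_{0})$, and take $T=(b+\varepsilon)/2$ and
$t=(b-\varepsilon)/2$. Then $\int_{-\varepsilon}^{b}F=0$ for all
$\varepsilon\geq 0$. Therefore $F(0)=0$, that is, $g(\tau)=g(0)f(\tau)$.
\end{proof}

\subsection{Karhunen--Lo\`eve expansion and the double integral}

We recall the construction of the double Wiener--It\^o integral. Let $W$ be
white noise on $\Lambda$, that is, a centred Gaussian family indexed by
$L^{2}(\mu)$ with $E[W(f)W(g)]=\langle f,g\rangle$. For a finite sum
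$h=\sum_{i}b_{i}f_{i}\otimes f_{i}$, set
$I(h)=\sum_{i}b_{i}(W(f_{i})^{2}-\|f_{i}\|^{2})$. Since
$\mathrm{Cov}(W(f)^{2},W(g)^{2})=2\langle f,g\rangle^{2}$, we have
\begin{equation}
E[I(h)^{2}]=2\|h\|^{2}.
\label{iso}
\end{equation}
So $I$ is well defined and linear, and extends by continuity. By the spectral
theorem, every symmetric $h\in L^{2}(\mu\otimes\mu)$ has the form
$\sum_{j}\lambda_{j}e_{j}\otimes e_{j}$, with $\{e_{j}\}$ an orthonormal basis
of $L^{2}(\mu)$. Thus (\ref{iso}) holds for all such $h$, and
\begin{equation}
I(h)=\sum_{j}\lambda_{j}(\eta_{j}^{2}-1)
\label{series}
\end{equation}
in mean square, where the $\eta_{j}=W(e_{j})$ are independent standard Gaussian
variables.

\begin{lemma}
\label{law}
If $X$ is a measurable, centred Gaussian field on $\Lambda$ with continuous
covariance $h$, then $\|X\|^{2}-E\|X\|^{2}\overset{D}{=}I(h)$.
\end{lemma}

\begin{proof}
We have $E\|X\|^{2}=\int h(u,u)\,d\mu(u)<\infty$. With $\lambda_{j}$ and $e_{j}$
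as above, the coordinates $\langle X,e_{j}\rangle$ are jointly Gaussian with
covariances $\langle h,e_{i}\otimes e_{j}\rangle=\lambda_{j}\delta_{ij}$. They
therefore have the same joint law as the $\sqrt{\lambda_{j}}\,\eta_{j}$. By
Parseval's identity,
$\|X\|^{2}-E\|X\|^{2}=\sum_{j}(\langle X,e_{j}\rangle^{2}-\lambda_{j})$, which
has the law of (\ref{series}).
\end{proof}

\section{NCLT via the covariance kernel}
\label{nclt}

Fix a spatial exponent $0<\alpha_{S}<d/2$, a temporal exponent
$0<\alpha_{T}<1/2$, and positive slowly varying functions
$\mathcal{L}_{1},\mathcal{L}_{2}$. Put
\[
a_{T}=T^{-\gamma\alpha_{S}-\alpha_{T}}\mathcal{L}_{1}(T)\mathcal{L}_{2}(T^{\gamma}),
\qquad d_{T}=T^{\gamma d+1}a_{T}.
\]

\noindent\textbf{Assumption A1}. For all $r,\tau>0$,
\[
C(T^{\gamma}r,T\tau)/a_{T}\longrightarrow r^{-\alpha_{S}}\tau^{-\alpha_{T}},
\qquad T\to\infty.
\]

This is the pointwise relation \cite[(16)]{RM}. Both sides of that relation tend
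to zero, so it has to be read after division by their common order $a_{T}$. We
assume no uniformity in $r$ or $\tau$.

For $u=(\mathbf{x},t)$ and $v=(\mathbf{y},s)$ in $\Lambda$, define
\[
k_{T}(u,v)=\frac{C(T^{\gamma}\|\mathbf{x}-\mathbf{y}\|,T|t-s|)}{a_{T}},\qquad
k(u,v)=\frac{1}{\|\mathbf{x}-\mathbf{y}\|^{\alpha_{S}}|t-s|^{\alpha_{T}}}.
\]
Under \textbf{A1}, $k_{T}\to k$ almost everywhere. In polar coordinates one sees
that $\|\mathbf{x}-\mathbf{y}\|^{-\beta}|t-s|^{-\beta'}$ is square integrable on
$\Lambda^{2}$ whenever $\beta<d/2$ and $\beta'<1/2$. In particular, $k$ is the
kernel of a symmetric Hilbert--Schmidt operator $K$. From now on $\lambda_{j}$
and $e_{j}$ are its eigenvalues and eigenfunctions, and
$\lambda_{*}=\max_{j}|\lambda_{j}|$.

We quote one fact about regular variation, Potter's bound
\cite[Theorem 1.5.6]{BGT}. Let $p$ be measurable and eventually positive, with
$p(Rr)/p(R)\to r^{-\alpha}$ as $R\to\infty$ for each $r>0$. Then for each
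$\delta>0$ there is $R_{0}>0$ such that $p>0$ on $[R_{0},\infty)$ and
\[
p(Rr)/p(R)\leq 2\max(r^{-\alpha-\delta},r^{-\alpha+\delta})
\quad\mbox{whenever } R\geq R_{0},\ Rr\geq R_{0}.
\]
If also $0\leq p\leq 1$ and $\alpha>0$, it follows that
\begin{equation}
p(Rr)/p(R)\leq Mr^{-\alpha-\delta},\qquad R\geq R_{0},\quad 0<r\leq 2.
\label{potter}
\end{equation}
Indeed, in the remaining range $r<R_{0}/R$, the left side is at most
$1/p(R)\leq 2p(R_{0})^{-1}(R_{0}/R)^{-\alpha-\delta}
\leq 2p(R_{0})^{-1}r^{-\alpha-\delta}$.

\medskip

The following is \cite[Theorem 1]{RM}, without Assumption A2.

\begin{theorem}
\label{main}
Under \textbf{A0} and \textbf{A1}, as $T\to\infty$,
\[
S_{T}=\frac{1}{d_{T}}\int_{-T}^{T}\int_{\mathbb{S}_{d}(T^{\gamma})}
(Z^{2}(\mathbf{x},t)-1)\,d\nu(\mathbf{x})\,dt\ \to_{D}\ S_{\infty}:=I(k).
\]
The characteristic function of $S_{\infty}$ is
\begin{align}
\psi(\xi)&=\prod_{j}e^{-\mathrm{i}\xi\lambda_{j}}
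(1-2\mathrm{i}\xi\lambda_{j})^{-1/2},&&\xi\in\mathbb{R},\label{prod}\\
&=\exp\left(\frac{1}{2}\sum_{m=2}^{\infty}
\frac{(2\mathrm{i}\xi)^{m}}{m}c_{m}\right),&&|\xi|<\frac{1}{2\lambda_{*}},
\label{chf}
\end{align}
where
\[
c_{m}=\int_{\Lambda^{m}}k(u_{1},u_{2})\cdots k(u_{m-1},u_{m})k(u_{m},u_{1})
\,d\mu(u_{1})\cdots d\mu(u_{m}).
\]
\end{theorem}

\begin{proof}
The field $X_{T}(\mathbf{x},t)=a_{T}^{-1/2}Z(T^{\gamma}\mathbf{x},Tt)$ on
$\Lambda$ has covariance $k_{T}$, and a change of variables gives
$S_{T}=\|X_{T}\|^{2}-E\|X_{T}\|^{2}$. By Lemma \ref{law} and (\ref{iso}),
\begin{equation}
S_{T}\overset{D}{=}I(k_{T}),\qquad
E[I(k_{T})-S_{\infty}]^{2}=2\|k_{T}-k\|^{2}.
\label{couple}
\end{equation}
To obtain convergence in law, it is therefore enough to dominate $k_{T}$ by a
square integrable function.

Put $p=|C(\cdot,0)|$ and $q=|C(0,\cdot)|$. By \textbf{A1},
$C(T^{\gamma},T)/a_{T}\to 1$. Hence Lemma \ref{sep} gives, for large $T$,
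\[
\frac{|C(T^{\gamma}r,T\tau)|}{a_{T}}=\frac{C(T^{\gamma},T)}{a_{T}}\cdot
\frac{p(T^{\gamma}r)}{p(T^{\gamma})}\cdot\frac{q(T\tau)}{q(T)},
\]
for all $r,\tau>0$ (with $r\leq 2$ if $\gamma=0$). Taking $\tau=1$, and then
$r=1$, in \textbf{A1} shows that the last two ratios tend to $r^{-\alpha_{S}}$
and $\tau^{-\alpha_{T}}$. Since $p$ is bounded, this cannot happen when
$\gamma=0$. So $\gamma>0$, and (\ref{potter}) applies to $p$ and to $q$. For
large $T$ we get
\begin{equation}
|C(T^{\gamma}r,T\tau)|/a_{T}\leq Mr^{-\alpha_{S}-\delta}\tau^{-\alpha_{T}-\delta},
\qquad 0<r,\tau\leq 2.
\label{dom}
\end{equation}
Choose $\delta$ with $\alpha_{S}+\delta<d/2$ and $\alpha_{T}+\delta<1/2$. By
dominated convergence $\|k_{T}-k\|\to 0$, and so $S_{T}\to_{D}S_{\infty}$.

It remains to compute $\psi$. Formula (\ref{prod}) follows from (\ref{series})
and independence. For $|\xi|<1/(2\lambda_{*})$, its $j$th factor is the
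exponential of $\frac12\sum_{m\geq 2}(2\mathrm{i}\xi\lambda_{j})^{m}/m$. The
double series in $j$ and $m$ converges absolutely, because
$\sum_{j}|\lambda_{j}|^{m}\leq\lambda_{*}^{m-2}\|k\|^{2}$. Finally, by Tonelli's
theorem, $c_{m}$ is the inner product of $k$ with the kernel
$\sum_{j}\lambda_{j}^{m-1}e_{j}\otimes e_{j}$ of $K^{m-1}$. Thus
$c_{m}=\sum_{j}\lambda_{j}^{m}$, and (\ref{chf}) follows.
\end{proof}

\begin{remark}
In \cite{RM}, formula (\ref{chf}) is written for all real $\xi$. The series
diverges for $|\xi|>1/(2\lambda_{*})$, since $c_{2m}\geq\lambda_{*}^{2m}$, so
there it must be understood by analytic continuation. The continuation is
(\ref{prod}). Indeed, in the strip $|\mathrm{Im}\,\xi|<1/(2\lambda_{*})$ the
factors are analytic and equal to $1+O(\lambda_{j}^{2})$, locally uniformly.
\end{remark}

\section{Consequences of the kernel identity}
\label{cons}

\subsection{NCLT without the diagonal expansion}

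The identities (\ref{couple}) use neither \textbf{A0} nor \textbf{A1}. The next
result shows that, under \textbf{A1}, they yield the NCLT whenever it is true.

\begin{proposition}
\label{crit}
Under \textbf{A1}, the following are equivalent as $T\to\infty$:
\[
\mathrm{(i)}\ \|k_{T}-k\|\to 0;\qquad
\mathrm{(ii)}\ S_{T}\to_{D}I(k);\qquad
\mathrm{(iii)}\ E[S_{T}^{2}]\to 2c_{2}.
\]
\end{proposition}

\begin{proof}
By (\ref{couple}), (i) implies (ii). Assume (ii). A series
$Y=\sum_{j}b_{j}(\eta_{j}^{2}-1)$ satisfies
$E[Y^{4}]=48\sum_{j}b_{j}^{4}+12(\sum_{j}b_{j}^{2})^{2}\leq 15(E[Y^{2}])^{2}$.
This applies to $S_{T}$, so the Paley--Zygmund inequality gives
$P(S_{T}^{2}\geq E[S_{T}^{2}]/2)\geq 1/60$. Along any sequence $T\to\infty$,
tightness therefore bounds the second moments, and hence the fourth. By uniform
integrability, $E[S_{T}^{2}]\to E[I(k)^{2}]=2c_{2}$. Lastly, (iii) says that
$\|k_{T}\|\to\|k\|$, and Fatou's lemma applied to
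$2k_{T}^{2}+2k^{2}-(k_{T}-k)^{2}\geq 0$ gives (i).
\end{proof}

\subsubsection*{Example 1}

Consider a covariance of Gneiting type,
\[
C(r,\tau)=\chi(\tau)^{-\kappa/2}\varphi(r^{2}/\chi(\tau)),\qquad
\chi(\tau)=(1+a|\tau|^{2\alpha})^{\beta},
\]
where $a>0$, $0<\alpha,\beta\leq 1$, $\kappa\geq d$, and $\varphi$ is continuous
and completely monotone with $\varphi(0)=1$. (The choice $\kappa=d+1$ always
gives a covariance on $\mathbb{R}^{d+1}\times\mathbb{R}$; see \cite{Gneiting}.)
Suppose that $\varphi(w)\sim cw^{-\alpha_{S}/2}$ as $w\to\infty$, with $c>0$ and
$0<\alpha_{S}<d/2$. Such models are offered in \cite[Section 2.1]{RM} as
instances of \textbf{A0}. They do not factor, so by Lemma \ref{sep} they do not
satisfy it. The NCLT holds for them nevertheless, provided that
\[
\gamma>\alpha\beta\quad\mbox{and}\quad
\alpha_{T}:=\alpha\beta(\kappa-\alpha_{S})<1/2.
\]
Indeed, $T^{2\gamma}r^{2}/\chi(T\tau)\to\infty$, which gives \textbf{A1} with
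constant $\mathcal{L}_{i}$. The bounds $\varphi(w)\leq Mw^{-\alpha_{S}/2}$ and
$\chi(\tau)\geq a^{\beta}|\tau|^{2\alpha\beta}$ give $0\leq k_{T}\leq Mk$, and
(i) follows. This is a spherical counterpart of \cite[Theorem 1.3]{LMNP}.

\subsubsection*{Example 2}

Assumption \textbf{A0} cannot simply be deleted from Theorem \ref{main}. Take
$\gamma$ with $\gamma\alpha_{S}+\alpha_{T}>1/2$, and
\[
C(r,\tau)=\tfrac12(1+r^{2})^{-\alpha_{S}/2}(1+\tau^{2})^{-\alpha_{T}/2}
+\tfrac12e^{-|\tau|}.
\]
Then \textbf{A1} holds with $\mathcal{L}_{1}=1/2$ and $\mathcal{L}_{2}=1$.
Assumption A2 of \cite{RM} holds too, as it does for all constant
$\mathcal{L}_{i}$. But the second summand alone makes $\|k_{T}\|^{2}$ at least a
constant multiple of $T^{2\gamma\alpha_{S}+2\alpha_{T}-1}\to\infty$. By
Proposition \ref{crit}, $S_{T}$ does not converge in law to $I(k)$.

\subsection{Functions of Hermite rank two}

Let $\mathcal{J}=\mathcal{J}_{0}+\sum_{n\geq 2}\mathcal{J}_{n}H_{n}/n!$, where
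the $H_{n}$ are the Hermite polynomials and
$\sum_{n}\mathcal{J}_{n}^{2}/n!<\infty$. The reduction principle of Taqqu
\cite{Taqqu75} follows here from the same $L^{2}$ limit.

\begin{corollary}
Assume \textbf{A1}, and either \textbf{A0} or one of the conditions of
Proposition \ref{crit}. Then
\[
\frac{1}{d_{T}}\int_{-T}^{T}\int_{\mathbb{S}_{d}(T^{\gamma})}
(\mathcal{J}(Z(\mathbf{x},t))-\mathcal{J}_{0})\,d\nu(\mathbf{x})\,dt
\ \to_{D}\ \frac{\mathcal{J}_{2}}{2}\,I(k).
\]
\end{corollary}

\begin{proof}
Write the left side as $\mathcal{J}_{2}S_{T}/2+R_{T}$. The correlation
$\rho_{T}=a_{T}k_{T}$ satisfies $|\rho_{T}|\leq 1$ and tends to zero almost
everywhere. For a standard Gaussian pair $(N,N')$ with correlation $\rho$, one
has $E[H_{n}(N)H_{n'}(N')]=\delta_{nn'}n!\rho^{n}$. Hence
\begin{align*}
E[R_{T}^{2}]&=\frac{1}{a_{T}^{2}}\sum_{n\geq 3}\frac{\mathcal{J}_{n}^{2}}{n!}
\int_{\Lambda^{2}}\rho_{T}^{n}
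\leq M\int_{\Lambda^{2}}k_{T}^{2}|\rho_{T}|\\
&\leq 2M\|k_{T}-k\|^{2}+2M\int_{\Lambda^{2}}k^{2}|\rho_{T}|\longrightarrow 0.
\qedhere
\end{align*}
\end{proof}

\subsection{Mean--square convergence of copies}

Assume \textbf{A0} and \textbf{A1}. The proof of Theorem \ref{main} shows that
the copies $I(k_{T})$ of the $S_{T}$ converge to $S_{\infty}$ in mean square.
Moreover, $K$ is the tensor product of a spatial and a temporal Riesz operator.
The first is rotation invariant, so it acts as a scalar $\widetilde{B}_{n}(0)$
on the harmonics of degree $n$. If $\widetilde{B}_{l}$ are the eigenvalues of
the second, (\ref{series}) becomes
\[
S_{\infty}=\sum_{n,j,l}\widetilde{B}_{n}(0)\widetilde{B}_{l}\,(\eta_{n,j,l}^{2}-1).
\]
This recovers \cite[Theorem 3]{RM} with two qualifications, both of them
necessary.

First, the series is centred term by term. Its weights are not summable, since
otherwise the addition formula for spherical harmonics would make
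$\|\mathbf{x}-\mathbf{y}\|^{-\alpha_{S}}$ bounded.

Second, the convergence concerns copies and not the $S_{T}$ themselves. Fix $T$
and apply (\ref{dom}) at a large scale $U$, with
$r=\|(T/U)^{\gamma}\mathbf{x}-\mathbf{y}\|\in[1/2,2]$ and $\tau=|(T/U)t-s|$.
This gives
\[
0\leq E[S_{T}S_{U}]=\frac{2}{a_{T}a_{U}}\int_{\Lambda^{2}}
C(U^{\gamma}r,U\tau)^{2}\leq M\frac{a_{U}}{a_{T}}\longrightarrow 0,
\qquad U\to\infty.
\]
A mean--square limit of $S_{U}$ would thus be orthogonal to every $S_{T}$, and
hence zero. This is impossible, because $E[S_{U}^{2}]\to 2c_{2}>0$.

\section{Final Comments}
\label{final}

In the proof of Theorem \ref{main}, the sphere enters only through Lemma
\ref{sep}, the scaling of its measure, and the integrability of Riesz kernels.
The same proof therefore gives convergence in law over the dilates of a convex
body in $\mathbb{R}^{d+1}$, with $d+1$ in place of $d$, provided that the
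covariance factors and satisfies \textbf{A1}. Theorem 2 of \cite{RM} is a
separate statement about convex bodies, under hypotheses on the spectral
density, and is not treated here. Lemma \ref{law} is special to quadratic
functionals, so the argument does not cover Hermite ranks above two.

\end{document}
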